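# How Many Colors Must Be Read? Optimal Query Bounds for Chromatic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chromatic Correlation Clustering (CCC) asks for a partition of an edge-colored graph into clusters that resemble monochromatic cliques. Klodt et al. [KDD 2021] showed that a 3-approximate partition can be found without reading any color. We determine how many colors must be read to approach the optimum. All ratios are in expectation.

For $n$ vertices and ratio $1+\varepsilon$, with computation unrestricted, the answer is $\Theta(n/\varepsilon^2)$, whether there are two colors or arbitrarily many. The upper bound is a polynomial-time reduction that turns any $\alpha$-approximation into a $(1+\varepsilon)\alpha$-approximation reading $O(1/\varepsilon^2)$ colors per vertex. The same tight bound holds when the graph itself is hidden in adjacency lists, even for ordinary Correlation Clustering.

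The multi-label model of Klodt et al. requires more. With label set $L$, the uncolored graph known and computation unrestricted, a $(1+\varepsilon)$-approximate partition takes $\Theta(n\log|L|/\varepsilon^2)$ probes, even though each probe reveals all labels of an edge. Our lower bounds hold for adaptive algorithms, small $\varepsilon$ and sufficiently large $n$.

**KEYWORDS:** correlation clustering, edge-labeled graphs, query complexity

## 1 INTRODUCTION

Correlation Clustering (CC) [6] groups objects according to which pairs are related. Bonchi et al. [8] added a type, or *color*, to each relation and asked that every cluster be dominated by one type. Types are often the expensive part of the data. A network may record that two people interact, while finding out whether they are relatives or colleagues takes a human annotator.

Known algorithms for CCC sit at two extremes. Pivot forms its clusters without any colors and achieves ratio 3 [17]. Algorithms based on linear programming achieve better ratios, but take the entire coloring as input. Klodt et al. also report that ignoring colors hurts considerably in their experiments. This raises the question of how much of the coloring is needed. We answer it up to constant factors for both of their models.

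### 1.1 Problem Statement

An instance $G=(V,E,col)$ has $n$ vertices and colors from a known palette $L$. In the single-label model we assume $|L|\le n^2$. A solution $Sol$ is a partition of $V$ with a color for each cluster. Its *disagreements* are the edges between clusters, the non-edges inside clusters, and the edges inside a cluster of a different color. We write $d(G,Sol)$ for their number and $d^*(G)$ for the minimum. CC is the case $|L|=1$.

In the *multi-label* model [17], each edge accepts a set of colors. An edge inside a cluster is a disagreement if it rejects the cluster's color.

For a partition $P$, let $d(G,P)$ be its cost with the best cluster colors, and let $d_0(P)$ be its cost when colors are ignored. For $v\in S$, let $c_v(S,\ell)$ be the number of disagreements at $v$ when $S$ is a cluster of color $\ell$. We write $\mathrm{vol}(U)=\sum_{u\in U}\deg(u)$ and $x_+=\max(x,0)$. Constants hidden by $O(\cdot)$ are absolute. Our algorithms make isolated vertices singletons, so their analyses assume there are none.

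We consider three kinds of access.

- **Color probes.** The graph $(V,E)$ is known. A probe reveals the color, or color set, of one edge.
- **List queries.** Only $V$ is known. A query reveals a degree, or the $i$-th neighbor of a vertex together with the edge's color.
- **Streaming.** The colored edges arrive once each, in arbitrary order.

Two elementary facts are used throughout.

**(F1)** A pair that one solution joins and another separates is a disagreement in at least one of them.

**(F2)** If a set of size $k$ is split into parts of size at most $a$, then at least $k(k-a)/2$ of its pairs are separated.

### 1.2 Our Results

**Theorem 1.1.** *Let $\mathcal A$ be an $\alpha$-approximation in expectation for single-label CCC with palette $L$, and let $0<\varepsilon\le1$. There is a $(1+\varepsilon)\alpha$-approximation in expectation that calls $\mathcal A$ once, on an $n$-vertex instance, and otherwise takes time polynomial in $n$ and $1/\varepsilon$. Any one of the following suffices:*

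1. *$O(1/\varepsilon^2)$ non-adaptive color probes per vertex;*
2. *$O(n/\varepsilon^2)$ list queries in expectation;*
3. *one streaming pass with $O(n/\varepsilon^2)$ words, followed by post-processing that may use polynomial space.*

Exhaustive search as $\mathcal A$ gives ratio $1+\varepsilon$. The algorithm of Lee et al. [18] gives a polynomial-time 1.64-approximation for CCC from $O(n)$ queries. The algorithm of Azizeddin and Kipouridis [5] gives a ratio below $4/3$ for CC from $O(n)$ queries.

**Theorem 1.2.** *Let $\varepsilon\le1/20$ and $n\ge C/\varepsilon^2$ for a sufficiently large constant $C$. Finding a partition $P$ with $\mathrm E[d(G,P)]\le(1+\varepsilon)d^*(G)$ on every instance requires $\Omega(n/\varepsilon^2)$ color probes in expectation, even with two colors. It requires $\Omega(n/\varepsilon^2)$ list queries in expectation, even with one color.*

Thus the best ratio attainable with $q\ge1$ probes per vertex is $1+\Theta(1/\sqrt q)$.

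**Theorem 1.3.** *In the multi-label model, let $|L|\ge2$ and $\varepsilon\le1/50$. With unrestricted computation, $O(n\log|L|/\varepsilon^2)$ non-adaptive color probes suffice to find a partition $P$ with $\mathrm E[d(G,P)]\le(1+\varepsilon)d^*(G)$. If $n$ is sufficiently large in terms of $|L|$ and $\varepsilon$, then $\Omega(n\log|L|/\varepsilon^2)$ probes are necessary in expectation, even adaptively.*

Theorem 1.1 outputs cluster colors, whereas Theorem 1.3 outputs only the partition. This restriction is necessary. Suppose a clique accepts two labels everywhere, except that one unknown edge rejects one of them. The optimum is zero, and naming the right label takes $\Omega(n^2)$ probes.

### 1.3 Related Work

Anava et al. [2] gave the first constant-factor approximations for CCC. After the ratio 3 of Klodt et al. [17], Xiu et al. [21] obtained 2.5. Using cluster LPs, Abbasi et al. [1] obtained $2+\varepsilon$, including for weighted instances, and Lee et al. [18] obtained $18/11+\varepsilon$. We are not aware of earlier work on the number of colors that must be read.

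For CC, Assadi and Wang [4] gave a constant-factor approximation in $O(n\log^2n)$ time. The LP solver of Cao et al. [9], with the rounding of García-Soriano and Schohn [13], gives ratio $1.3865+\varepsilon$ in time $\tilde O(2^{\mathrm{poly}(1/\varepsilon)}n)$. These algorithms are faster than ours but use more queries. Garg et al. [14] proved a tight adjacency-matrix lower bound for additive error. Like ours, it hides bits behind slightly biased coins.

In one streaming pass, Chakrabarty and Makarychev [11] obtain ratio $3+\varepsilon$ for CC with $O(n/\varepsilon)$ words. Behnezhad et al. [7] obtain $1+\varepsilon$ in exponential time from a cut sparsifier.

The closest work is by Assadi, Khanna and Putterman [3]. They match any polynomial-time CC algorithm from a linear sketch of size $\tilde O(n)$, by turning a sparsifier back into an unweighted graph. We borrow their strategy of convex programming followed by independent rounding. Their sketch reads the whole graph, but also supports deletions. Ours is a constant number of random edges per vertex, which need not form a cut sparsifier.

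Our atoms follow the preclustering of [10, 12] and its chromatic version [18], modified to tolerate tests that fail with constant probability. Guédon and Vershynin [16] used Grothendieck's inequality to control noise in graphs of constant average degree. Our Lemma 2.4 combines that idea with a Gaussian comparison in the spirit of Maurer's vector contraction [19]. This combination removes the dependence on the palette.

## 2 SAMPLING REDUCTION

Fix an integer $q\ge1$. A vertex is *light* if its degree is at most $q$, and *heavy* otherwise. A *$q$-sample* consists of all degrees, all colored edges at light vertices, and two batches for each heavy vertex. A batch contains $q$ uniformly random incident edges with their colors. All draws are independent and with replacement.

**Theorem 2.1.** *Let $P$ be a fixed partition of a single-label instance $G$, and let $B=d(G,P)$. From $P$ and a $q$-sample, using polynomial time and one call to an $\alpha$-approximation, one can compute a solution of expected cost at most*
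$$\alpha\, d^*(G)+O(\alpha B/\sqrt q).$$

The proof occupies this section. The first batch identifies groups of vertices whose placement is clear, leaving a remainder of expected volume $O(B)$. The second batch estimates all costs involving this remainder. We then build an ordinary CCC instance that matches the estimates.

### 2.1 Atoms

A family of *atoms* consists of disjoint vertex sets $K$ of size at least two, each with a color $\ell_K$. Let $U$ be the set of vertices in no atom. A solution *respects* the atoms if each $K$ lies within a cluster of color $\ell_K$ and no cluster contains two atoms. Put $\delta=1/500$, and define the *excess*
$$X_\theta(G)=\sum_K\sum_{v\in K}\bigl(c_v(K,\ell_K)-\theta|K|\bigr)_+ .$$

**Lemma 2.2 (Repair Lemma).** *Given an instance $G$, atoms and a solution, one can find in polynomial time a solution that respects the atoms and costs at most $4X_{5\delta}(G)$ more.*

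*Proof.* Write $c_v=c_v(K,\ell_K)$ for $v\in K$. First suppose that $c_v\le|K|/50$ for every atom vertex. While it lowers the cost, extract an atom as its own cluster with its own color, or move one vertex to another cluster. This stops within $n^2$ steps.

At the end, consider an atom $K$ of size $k$. Extracting it would leave at most $k^2/50$ disagreements touching $K$, so the current solution has at most that many. Hence at most $k^2/25$ pairs touching $K$ are disagreements in either solution.

Let $S$ be a cluster maximizing $a=|S\cap K|$. By (F1) and (F2), $k-a\le2k/25$ and $a|S\setminus K|\le k^2/25$. Thus $a\ge2$ and $|S\setminus K|\le k/23$. If the color of $S$ were not $\ell_K$, every pair in $S\cap K$ would be a disagreement in one of the two solutions. This is impossible because $\binom a2\ge a^2/4>k^2/25$.

A vertex $v\in K\setminus S$ would have at least $a-c_v\ge0.9k$ disagreements. After moving to $S$, it would have at most $c_v+|S\triangle K|<0.15k$. Therefore $K\subseteq S$. Since $K$ is a strict majority of $S$, no two atoms share a cluster.

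In general, first edit the instance. For each $v\in K$ with $c_v>|K|/50$, make its pairs inside $K$ edges of color $\ell_K$ and its other pairs non-edges. No value $c_u$ increases. Each edited vertex had $c_v\le2(c_v-|K|/100)$, so at most $2X_{5\delta}(G)$ pairs change. Apply the first part and undo the edits. Editing and undoing each change the cost by at most $2X_{5\delta}(G)$. □

**Lemma 2.3.** *From $P$ and the $q$-sample without its second batch, one can compute atoms in polynomial time such that*
$$\mathrm E[\mathrm{vol}(U)]=O(B),\qquad \mathrm E[X_{4\delta}(G)]=O(B/q).$$
*Every atom containing a heavy vertex has size at least $q/2$.*

*Proof.* Put the singletons of $P$ into $U$. Their volume is at most $2B$.

Consider $C\in P$ of size $k\ge2$. For $v\in C$, let $\pi_v(\ell)$ be the fraction of its edges that stay in $C$ and have color $\ell$. Define
$$b_v(\ell)=|k-1-\deg(v)|+2\deg(v)(1-\pi_v(\ell)).$$
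The number of inner non-edges at $v$ is $k-1-\deg(v)$ plus its number of outgoing edges. It follows that
$$c_v(C,\ell)\le b_v(\ell)\le3c_v(C,\ell).$$
In particular, if $\ell^*$ denotes the best color of each cluster, the values $b_v(\ell^*)$ sum to at most $6B$.

Estimate $\pi_v(\ell)$ by its frequency $\hat\pi_v(\ell)$ in the first batch, using the exact value for light vertices. This gives a nonnegative unbiased estimate $\hat b_v(\ell)$. Say that $\ell$ *flags* $v$ if $\hat b_v(\ell)>\delta(k-1)$.

Choose a color $\ell_C$ that flags the fewest vertices, and let $f$ be their number. If $f>\delta(k-1)$, put all of $C$ into $U$. Otherwise, the unflagged vertices form an atom $K$ of color $\ell_C$. In that case $|K|\ge1+(1-\delta)(k-1)$, and every $v\in K$ satisfies
$$|k-1-\deg(v)|\le\delta(k-1).\tag{1}$$
This proves the size claim.

In both cases $|U\cap C|\le2f/\delta$. Comparing $\ell_C$ with $\ell^*$ and applying Markov's inequality gives
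$$\mathrm E[f]\le\frac{\sum_{v\in C}b_v(\ell^*)}{\delta(k-1)}.$$
Since $\deg(v)\le k-1+b_v(\ell^*)$, the volume bound follows.

Call $v\in K$ *misjudged* if $b_v(\ell_C)>2\delta(k-1)$. Any other vertex of $K$ has
$$c_v(K,\ell_C)\le b_v(\ell_C)+f\le3\delta(k-1)\le4\delta|K|,$$
so it adds nothing to the excess. A misjudged vertex adds at most $3(k-1)$.

For $v$ to be misjudged, (1) must hold and some color must have $\hat\pi_v(\ell)-\pi_v(\ell)>\delta/4$. By Chebyshev's inequality, this has probability at most
$$\frac{16}{\delta^2q}\sum_\ell\pi_v(\ell)(1-\pi_v(\ell))
\le\frac{32(1-\pi_v(\ell^*))}{\delta^2q}
\le\frac{32\,b_v(\ell^*)}{\delta^2q(k-1)}.$$
The first inequality uses $\sum_\ell\pi_v(\ell)\le1$, and the second uses (1). Summing over vertices bounds the excess. □

### 2.2 A Norm for Colored Edges

For a real array $A=(A_{uv}^\ell)$ indexed by $u,v\in U$ and $\ell\in L$, and vectors $x_u,y_v\in\mathbb R^L$, write
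$$A(x,y)=\sum_{u,v,\ell}A_{uv}^\ell x_u^\ell y_v^\ell .$$
Define $\|A\|=\sup\mathrm E[A(X,Y)]$. The supremum is over jointly distributed random vectors with $\mathrm E|X_u|^2\le1$ and $\mathrm E|Y_v|^2\le1$, where $|\cdot|$ is Euclidean length. This is a semidefinite program in the matrix of second moments, so it can be evaluated to any precision in polynomial time.

**Lemma 2.4.** *Let $\xi_1,\dots,\xi_N$ be independent random arrays with finitely many outcomes. Suppose that $\xi_i$ has at most one nonzero entry, of value $w_i$ at the random position $(u_i,v_i,\ell_i)$. Put $\sigma_v^2=\mathrm E\sum_{i:v\in\{u_i,v_i\}}w_i^2$. Then*
$$\mathrm E\Bigl\|\sum_i(\xi_i-\mathrm E\xi_i)\Bigr\|=O\Bigl(\sum_v\sigma_v\Bigr).$$

*Proof.* Let $\nu(A)$ be the maximum of $A(x,y)$ over deterministic vectors of length at most one. We first show $\|A\|\le98\nu(A)$, following the truncation proof of Grothendieck's inequality (see [20]).

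Replace a feasible $(X,Y)$ by a centered Gaussian family with the same second moments. Then $\mathrm E|X_u|^4\le3$. Let $X'_u=X_u\mathbf 1[|X_u|\le7]$ and $X''_u=X_u-X'_u$, and split $Y$ likewise. We have $\mathrm E|X''_u|^2\le3/49<1/16$. Therefore
$$\mathrm EA(X,Y)=\mathrm EA(X',Y')+\mathrm EA(X'',Y)+\mathrm EA(X',Y'')
\le49\nu(A)+\tfrac14\|A\|+\tfrac14\|A\|.$$
Taking the supremum proves the claim.

By Gaussian symmetrization [20], it now suffices to bound $\mathrm E\,\nu(\sum_i g_i\xi_i)$ for independent standard Gaussians $g_i$. Condition on the arrays, let $g'_i$ be further independent standard Gaussians, and compare
$$Z(x,y)=\sum_i g_iw_ix_{u_i}^{\ell_i}y_{v_i}^{\ell_i},\qquad
Z'(x,y)=\sqrt2\sum_iw_i\bigl(g_ix_{u_i}^{\ell_i}+g'_iy_{v_i}^{\ell_i}\bigr).$$
For numbers in $[-1,1]$ we have $(ab-a'b')^2\le2(a-a')^2+2(b-b')^2$. Thus each increment of $Z$ has variance at most that of the corresponding increment of $Z'$. The Sudakov–Fernique inequality [20] gives $\mathrm E\sup Z\le\mathrm E\sup Z'$.

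The supremum of $Z'$ separates over the vectors. With $e_\ell$ the standard basis, the expected contribution of $x_u$ is
$$\sqrt2\;\mathrm E\Bigl|\sum_{i:u_i=u}g_iw_ie_{\ell_i}\Bigr|\le\sqrt2\Bigl(\sum_{i:u_i=u}w_i^2\Bigr)^{1/2}.$$
The same holds for each $y_v$. Jensen's inequality removes the conditioning. □

### 2.3 The Surrogate Instance

Condition on the first batch, so that the atoms are fixed. Orient every pair from lower to higher degree in $G$, breaking ties by index.

The *summary* $s(G)=(A,t)$ has two parts. The array $A$ indicates the oriented colored edges inside $U$. For $u\in U$, the vector $t_u$ has two entries for each atom $K$: the number $a_{uK}$ of edges from $u$ to $K$ of color $\ell_K$, and the number $o_{uK}$ of other colors. Let $\bar A=\sum_\ell A^\ell$, regarded as an array with one color. Define
$$\|(A,t)\|_*=\|A\|+2\|\bar A\|+\sum_{u\in U}\bigl(|\mathbf 1^\top t_u|+3\|t_u\|_\infty\bigr).$$
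Summaries of other instances on $V$ use the same atoms and orientation.

All solutions that respect the atoms have the same number $I(G)$ of disagreements within $V\setminus U$.

**Lemma 2.5.** *If $H$ is an instance on $V$ and $Sol$ respects the atoms, then*
$$\bigl|\bigl(d(G,Sol)-I(G)\bigr)-\bigl(d(H,Sol)-I(H)\bigr)\bigr|\le\|s(G)-s(H)\|_* .$$

*Proof.* The cost inside $U$ is
$$\#\text{joined pairs}+\#\text{edges}-\#\text{joined edges}-\#\text{joined edges of the right color}.$$
The first term does not depend on the instance. Give each cluster an independent random sign, and let $r_u$ and $\ell(u)$ be the sign and color of $u$'s cluster. The other three counts are $\bar A(\mathbf 1,\mathbf 1)$, $\mathrm E\bar A(r,r)$ and $\mathrm EA(X,X)$ with $X_u=r_ue_{\ell(u)}$. The first two terms of $\|\cdot\|_*$ bound their differences.

The cost between $u\in U$ and the atoms is $\mathbf 1^\top t_u$, plus $|K|-2a_{uK}-o_{uK}$ if $u$ is clustered with $K$. The last term of $\|\cdot\|_*$ bounds these differences. □

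*Proof of Theorem 2.1.* We proceed in four steps.

**Estimating.** We form an unbiased estimate $\hat s$ of $s(G)$. For light $u\in U$, the row of $A$ and the vector $t_u$ are known. For heavy $u\in U$, estimate both from its second batch, giving each draw weight $\deg(u)/q$.

An edge with heavy tail $u$ is drawn $q/\deg(u)$ times in expectation. It therefore contributes $\deg(u)/q$ to $\sigma^2$ at each endpoint. The tail has the smaller degree, so $\sigma_v^2\le\deg(v)^2/q$. Lemma 2.4 applies with this bound to both $A$ and $\bar A$.

The variance of $\mathbf 1^\top\hat t_u$ is at most $\deg(u)^2/q$, and so is the sum of the variances of the entries of $\hat t_u$. Since the maximum norm is at most the Euclidean norm,
$$\mathrm E\|\hat s-s(G)\|_*=O(\mathrm{vol}(U)/\sqrt q).\tag{2}$$

**Fitting.** For every pair meeting $U$, introduce variables $p_{uv}^\ell\ge0$ with $\sum_\ell p_{uv}^\ell\le1$. Fix the variables of pairs with a light endpoint to their true values. For $u\in U$, require $\sum_{v,\ell}p_{uv}^\ell\le\deg(u)$.

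The summary $s(p)$ is defined by linearity. For an atom vertex $v$, put $\mu_v=\sum_{u\in U,\ell}p_{uv}^\ell$. Minimize the convex function
$$\Phi(p)=\|s(p)-\hat s\|_*+\sum_K\sum_{v\in K}(\mu_v-4\delta|K|)_+$$
to additive error $\mathrm{vol}(U)/\sqrt q$ by the ellipsoid method [15]. If $U$ is empty, there is nothing to solve. The true instance is feasible and has $\mu_v\le c_v(K,\ell_K)$. By (2), the resulting $p$ satisfies
$$\mathrm E[\Phi(p)]\le X_{4\delta}(G)+O(\mathrm{vol}(U)/\sqrt q).\tag{3}$$

**Rounding.** Build an instance $H$ in which each atom is a clique of its color and no edge joins two atoms. Independently, each pair meeting $U$ becomes an edge of color $\ell$ with probability $p_{uv}^\ell$, and a non-edge with the remaining probability. Then $I(H)=0$.

Only pairs of heavy vertices are random. At a heavy $u\in U$, the quantity $\sigma_u^2$ and both variance bounds for $t_u$ are at most $\deg(u)\le\deg(u)^2/q$. The argument for (2) therefore gives
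$$\mathrm E\|s(H)-s(p)\|_*=O(\mathrm{vol}(U)/\sqrt q).\tag{4}$$

For $v\in K$, the value of $c_v(K,\ell_K)$ in $H$ has mean $\mu_v$ and variance at most $\mu_v$. It is deterministic unless $|K|\ge q/2$. The inequality $(z-a)_+\le z^2/(4a)$, with $a=\delta|K|$, and the bound $\sum_v\mu_v\le\mathrm{vol}(U)$ give
$$\mathrm E[X_{5\delta}(H)]\le\mathrm E[\Phi(p)]+O(\mathrm{vol}(U)/q).\tag{5}$$

Let $\Delta=\|s(G)-s(H)\|_*$. Combine (2)–(5), average over the first batch and apply Lemma 2.3. This yields
$$\mathrm E\bigl[\Delta+X_{5\delta}(G)+X_{5\delta}(H)\bigr]=O(B/\sqrt q).\tag{6}$$

**Solving.** Run the $\alpha$-approximation on $H$. Repair its output within $H$ by Lemma 2.2, and return the result $Sol$.

For the analysis, apply Lemma 2.2 to an optimum of $G$. Lemma 2.5 then gives
$$d^*(H)\le d^*(G)+4X_{5\delta}(G)-I(G)+\Delta.$$
Over the randomness of the approximation algorithm, a second use of Lemma 2.5 gives
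$$\mathrm E[d(G,Sol)]\le I(G)+\Delta+4X_{5\delta}(H)+\alpha\,d^*(H).$$
After substitution, $I(G)$ has coefficient $1-\alpha\le0$, so it never needs to be estimated. Equation (6) completes the proof. □

## 3 A COLOR-BLIND START

Theorem 2.1 needs a partition of cost $O(d^*(G))$. When the graph is known, Pivot supplies one without any probe. For the other models, we use the fact that every constant-factor CC solution will do.

**Lemma 3.1.** *Let $P$ be a partition of a single-label or multi-label instance, and let $Opt$ be an optimum. Give each $C\in P$ the color of a cluster $S_C$ of $Opt$ that overlaps it most. The resulting cost is at most $3d_0(P)+2d^*(G)$.*

*Proof.* Suppose $Opt$ splits $C$ into parts of sizes $n_1\ge n_2\ge\cdots$ and separates $z$ of its pairs. Since $\sum_{i\ge2}\binom{n_i}2\le n_1\sum_{i\ge2}n_i\le z$, at most $2z$ pairs of $C$ are not contained in $S_C$. Each separated pair is an edge cut by $Opt$ or a non-edge joined by $P$. Wrong-colored edges in $C\cap S_C$ are further disagreements of $Opt$. Hence colors add at most $2d_0(P)+2d^*(G)$ disagreements. □

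With list queries, Pivot may read long lists whose entries are already clustered. Algorithm 1 tests a list before reading it.

> **Algorithm 1: Tested Pivot**
>
> Process the vertices in uniformly random order, skipping clustered ones. At vertex $v$, call a neighbor $u$ *available* if it is unclustered and $\deg(u)\ge\deg(v)/2$.
>
> 1. Draw up to $\deg(v)$ independent uniform neighbors. Let $N_j$ count the available ones among the first $j$ draws. As soon as $N_j<j/4+j^{3/4}/2$, abort and leave $v$ unclustered.
> 2. If there was no abort, read the list of $v$ and cluster $v$ with all available neighbors.
>
> Finally, make every unclustered vertex a singleton.

**Theorem 3.2.** *Tested Pivot makes $O(n)$ list queries in expectation and is an $O(1)$-approximation in expectation for CC.*

*Proof.* Consider one test, and let $p$ be the fraction of available neighbors.

If $p\le1/4$, Hoeffding's inequality bounds the probability of passing step $j$ by $e^{-\sqrt j/2}$. The expected number of queries, including a possible full reading, is then $O(1)$.

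If $p>1/4$, a successful test clusters at least $\deg(v)/4$ vertices, which pay for its queries. An abort at step $j\ge32$ means that step $i=\lfloor j/16\rfloor$ was passed, so
$$N_i/i\ge\tfrac14+j^{-1/4},\qquad N_j/j<\tfrac14+\tfrac12j^{-1/4}.$$
One of these means differs from $p$ by at least $j^{-1/4}/4$. This has probability at most $4e^{-\Omega(\sqrt j)}$. Aborts therefore cost $O(1)$ expected queries per vertex, which proves the query bound.

An abort also requires the running fraction of unavailable draws to exceed $1/4$. Running means form a backward martingale, so Doob's maximal inequality gives
$$\Pr[\text{abort}]\le4(1-p).\tag{7}$$

Now fix an optimal CC solution with $c_u$ disagreements at $u$. By the degree condition, the output always has at most $3\deg(u)$ disagreements at $u$. This handles the singletons of the optimum.

Let $K$ be an optimal cluster of size $k\ge2$, and let $\bar c$ be the average of $c_u$ over $K$. Let $Z$ consist of the vertices $u\in K$ that have $c_u>(k-1)/3$ or have a neighbor outside $K$ preceding all of $K$. The latter event has probability at most $c_u/k$, so $\mathrm E|Z|\le7\bar c$. The first vertex $v$ of $K$ is uniform in $K$ and independent of $Z$.

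When $v$ is processed, all vertices of $K\setminus Z$ are unclustered and have degree between $\frac23(k-1)$ and $\frac43(k-1)$. Thus, if $v\notin Z$, it has at most $c_v+|Z|$ unavailable neighbors. By (7), the probability that $v\in Z$ or $v$ aborts is $O(\bar c/k)$. In that event, the disagreement counts on $K$ sum to at most $3k^2+3k\bar c$.

Otherwise $v$ forms a cluster $C$ with $|C\triangle K|\le c_v+|Z|$. A vertex $u\in K\cap C$ has at most $c_u+|C\triangle K|$ disagreements, and a vertex $u\in K\setminus C$ has at most $3(k+c_u)$. The expected sum over $K$ is therefore $O(k\bar c)$. Summing over $K$ finishes the proof. □

*Proof of Theorem 1.1.* Choose $P$ independently of the sample. With color probes, use Pivot, for which $\mathrm E[d(G,P)]\le3d^*(G)$ [17, Theorem 2.1]. With list queries, use Theorem 3.2. In a stream, use [11] with a constant parameter, which gives an expected $O(1)$-approximation for CC in one pass with $O(n)$ words.

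The uncolored optimum is at most $d^*(G)$, so Lemma 3.1 gives $\mathrm E[d(G,P)]=O(d^*(G))$ in the last two cases as well. Apply Theorem 2.1 with $q=\Theta(1/\varepsilon^2)$. In a stream, each vertex stores its degree, its first $q$ edges and $2q$ independent one-edge reservoirs. □

## 4 LOWER BOUND

The *gain* of a solution is the number of joined edges of the right color minus the number of joined non-edges. Its cost is $|E|$ minus its gain.

*Proof of Theorem 1.2.* Choose a power of two $m$ with $50m\le n<100m$, and put $s=24m$ and $\eta=5\varepsilon$. Take two red cliques $A_1=\{a_1,\dots,a_s\}$ and $A_2=\{b_1,\dots,b_s\}$ with no edges between them. Add a set $W=\{w_j,w'_j:j\le m\}$, and pad with isolated vertices.

Inside $W$, follow a symmetric Hadamard matrix of order $2m$: an off-diagonal entry $+1$ is a red edge and $-1$ is a non-edge. The matrix has spectral norm $\sqrt{2m}$. For any partition, the gain inside $W$ is therefore within $\pm(2m)^{3/2}$ when all clusters are red. Other colors can only lower it.

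Draw independent uniform signs $\theta_j$. For each $i\le s$ and $j\le m$, an independent coin selects $\{w_ja_i,w'_jb_i\}$ with probability $\frac12+\eta\theta_j$, and $\{w_jb_i,w'_ja_i\}$ otherwise. The selected pairs are red edges.

- For color probes, the two unselected pairs are blue edges. The uncolored graph is then fixed.
- For list queries, they are non-edges. All degrees are then fixed, and we reserve one position for each coin in each of the four lists it affects.

In either version, a query reveals at most one coin.

Let $D_u$ be the number of red edges from $u\in W$ to $A_1$, minus $s/2$. Joining $u$ to the red cluster $A_1$ or $A_2$ gains $\gamma+\kappa D_u$ or $\gamma-\kappa D_u$, respectively. Here $(\gamma,\kappa)=(s/2,1)$ in the first version and $(0,2)$ in the second.

Given a partition, let $S_i$ be a cluster that overlaps $A_i$ most. Put $z_u=\mathbf 1[u\in S_1]-\mathbf 1[u\in S_2]$. We claim that, for all cluster colors,
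$$\text{gain}\le2\binom s2+\sum_{u\in W}(\gamma+\kappa z_uD_u)+(2m)^{3/2}.\tag{8}$$

Suppose first that $S_1$ and $S_2$ are distinct and red. Let $r=|A_1\setminus S_1|+|A_2\setminus S_2|$. By (F2), the cliques lose at least $sr/2$. Each $u\in W$ exceeds its term in (8) by at most $r$, and $2m\le s/2$.

Otherwise, the gain within $A_1\cup A_2$ is at most $2\binom s2-s^2/4$, for the following reasons.

- If $S_i$ is blue, the other parts of $A_i$ contain at most $s^2/8$ pairs.
- If $S_1=S_2$, with overlaps $x$ and $y$, the loss is at least $s(2s-x-y)/2+xy\ge s^2/2$.

Each $u\in W$ exceeds its term by at most $3s$, and $6ms=s^2/4$. This proves (8).

Let $\tau_j$ be the total variation distance between the algorithm's views under $\theta_j=1$ and $\theta_j=-1$. Let $T_j$ count the revealed coins with index $j$. One such coin has relative entropy at most $16\eta^2$ in either direction. The chain rule and Pinsker's inequality give $\tau_j^2\le8\eta^2\mathrm E[T_j]$. If the algorithm makes at most $m/(32\eta^2)$ queries in expectation, the average of the $\tau_j$ is thus at most $1/2$.

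Put $\zeta_j=(z_{w_j}-z_{w'_j})/2\in[-1,1]$. We have $D_{w'_j}=-D_{w_j}$. Given $\theta_j$, the variable $D_{w_j}$ has mean $\eta s\theta_j$ and variance at most $s/4$. Hence
$$\mathrm E[\zeta_jD_{w_j}]\le\eta s\tau_j+\sqrt s/2.$$
The solution with two red clusters and $\zeta_j=\theta_j$ attains (8) up to $2(2m)^{3/2}$. Consequently,
$$\mathrm E[d(G,P)-d^*(G)]\ge\kappa\eta sm-O(m^{3/2})\ge120\varepsilon m^2-O(m^{3/2}).$$
Keeping the cliques and isolating $W$ shows that $d^*(G)\le4ms+2m^2=98m^2$. For $n\ge C/\varepsilon^2$, this contradicts ratio $1+\varepsilon$. □

## 5 THE MULTI-LABEL MODEL

With several labels per edge, a dense group may have many plausible colors. Which of its vertices should stay depends on that choice, so the Repair Lemma fails. We instead choose the colors and the fixed groups together.

### 5.1 Upper Bound

We use a standard exponential-moment bound.

**Lemma 5.1.** *For $f$ in a finite set, let $Z_f$ be a sum of independent variables of absolute value at most $M$, whose absolute values have total expectation at most $m_f$. If $\sum_fe^{-h_f}\le1$ and $0<\varepsilon\le1$, then*
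$$\mathrm E\max_f\bigl(\mathrm EZ_f-Z_f-\varepsilon m_f-Mh_f/\varepsilon\bigr)\le0.$$

*Proof.* For $|x|\le1$ we have $e^x\le1+x+x^2$. This gives $\mathrm E\exp\bigl(\frac\varepsilon M(\mathrm EZ_f-Z_f-\varepsilon m_f)\bigr)\le1$. Multiply by $e^{-h_f}$, sum over $f$ and apply Jensen's inequality. □

*Proof of the upper bound in Theorem 1.3.* Run Pivot to obtain $P$, and put $B=d(G,P)$. By [17, Theorem 6.2], $\mathrm E[B]\le3d^*(G)$. Condition on $P$. At every vertex, probe two independent batches of $q=\lceil64\ln(2|L|+2)/\varepsilon^2\rceil$ uniform incident edges.

**The algorithm.** For $C\in P$ of size $k$, form a nonnegative unbiased estimate $\hat c_v(\ell)$ of $c_v(C,\ell)$. Count outgoing edges and inner non-edges exactly, and estimate the inner edges rejecting $\ell$ from the first batch.

*Freeze* $C$ if $\sum_{v\in C}\hat c_v(\ell)\le(k-1)/4$ for some $\ell$. Frozen clusters are output unchanged. The others are *active*, and $W$ denotes their union.

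A *plan* $\lambda$ gives each active $C$ a value $\lambda_C\in L\cup\{\bot\}$. The *core* of $C$ is empty if $\lambda_C=\bot$, and otherwise is
$$\{v\in C:\hat c_v(\lambda_C)\le(k-1)/10\}.$$
Core vertices have degree at most $1.1(k-1)$. Let $U_\lambda$ be the set of vertices of $W$ in no core. A solution of $G[W]$ *follows* $\lambda$ if each nonempty core lies within a cluster of its planned color.

Let $\hat d(Sol)$ estimate $d(G[W],Sol)$ as follows. Count the uncolored cost exactly. Estimate wrong-colored edges from the second batch of their tail $u$, with the orientation of Section 2.3 and weight $\deg(u)/q$ per draw. Among all plans and solutions following them, minimize
$$\hat d(Sol)+2\varepsilon\,\mathrm{vol}(U_\lambda).$$
Output the resulting partition together with the frozen clusters.

**Uniform accuracy.** Condition on the first batch. We find a random variable $R$ with $\mathrm E[R]\le0$ such that every plan and every solution following it satisfy
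$$(1-\varepsilon)d(G[W],Sol)\le\hat d(Sol)+2\varepsilon\,\mathrm{vol}(U_\lambda)+\varepsilon B+2\varepsilon|W|+R.\tag{9}$$

The number of wrong-colored edges inside the core of $C$ depends only on $\lambda_C$. Apply Lemma 5.1 with $M=2|C|/q$, $h_f=\ln(|L|+1)$ and $m_f$ equal to this number. The penalty $Mh_f/\varepsilon$ is at most $\varepsilon|C|$.

At most $\mathrm{vol}(U_\lambda)+B$ edges of $G[W]$ lie inside no core. Put such an edge in class $j$ if its tail has degree in $[2^j,2^{j+1})$. Give the clusters of $Sol$ independent random signs $r$. The indicator that an edge $uv$ is joined and wrong-colored is the average over the signs of
$$r_ur_v\,\mathbf 1[uv\text{ rejects the color of }u\text{'s cluster}].$$

For fixed signs, class $j$ and this function on it are determined by:

- the value $\lambda_C$ and a core sign for each of the $n_j$ active clusters with $2|C|\ge2^j$;
- a color and a sign for each of the $n'_j$ vertices of $U_\lambda$ with degree at least $2^j$.

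The first item determines which vertices occur in the second, because a vertex of such degree in a smaller cluster never belongs to a core. Thus the numbers $h_f=(n_j+n'_j)\ln(2|L|+2)$ satisfy $\sum_fe^{-h_f}\le1$.

Apply Lemma 5.1 with $M=2^{j+1}/q$ and $m_f$ the size of the class. Since
$$\sum_j2^{j+1}(n_j+n'_j)\le8|W|+4\,\mathrm{vol}(U_\lambda),$$
the penalties total at most $\varepsilon(|W|+\mathrm{vol}(U_\lambda))$. Let $R$ be the sum of the maxima in all these applications of the lemma. Averaging over the signs proves (9).

**Freezing is safe.** Fix an optimum $Opt$. Put $D_C=\min_\ell\sum_{v\in C}c_v(C,\ell)$, so that $\sum_CD_C=2B$. For $k\ge2$, Markov's inequality shows that $C$ is active with probability at most $4D_C/(k-1)$. Singletons are active and have $D_C\ge1$. Hence $\mathrm E|W|=O(B)$.

Suppose $k\ge2$ and $C$ is not a cluster of $Opt$. Extracting $C$ would join or separate at least $k-1$ pairs, so (F1) and optimality imply $D_C\ge(k-1)/2$. Freezing is possible only if all degrees in $C$ are at most $2k$, in which case every draw has weight at most $2k/q$. By Chernoff's bound, $C$ is frozen with probability at most $|L|e^{-q/64}\le\varepsilon$. Extracting all frozen clusters from $Opt$ therefore adds at most $2\varepsilon B$ in expectation.

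**A good plan exists.** Take $S_C$ as in Lemma 3.1, with color $\ell_C$ and overlap $a=|C\cap S_C|$. By (F1) and (F2),
$$\sum_C\bigl(k(k-a)/2+a|S_C\setminus C|\bigr)\le4B.\tag{10}$$
Call $C$ *close* if $k\ge2$ and $|C\triangle S_C|\le(k-1)/10$. For active clusters, set $\lambda^*_C=\ell_C$ if $C$ is close and $\lambda^*_C=\bot$ otherwise.

For a cluster that is not close, $k(k-1)$ is at most a constant times its term in (10). These clusters thus have total volume $O(B)$. In a close cluster, Markov's inequality bounds the expected volume outside the core by $11\sum_vc_v(C,\ell_C)$. Lemma 3.1 now gives $\mathrm E[\mathrm{vol}(U_{\lambda^*})]=O(B)$.

Let $C$ be close and $v\in C\setminus S_C$. Moving $v$ into $S_C$ does not improve $Opt$, so
$$a-c_v(C,\ell_C)\le c_v(C,\ell_C)+|C\triangle S_C|.$$
Hence $c_v(C,\ell_C)\ge0.4(k-1)$. By Chebyshev's inequality, $v$ belongs to the core with probability at most $4/q$.

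After extracting the frozen clusters, move all such core vertices into their respective $S_C$. Each then has at most $4k$ disagreements. By (10), this adds $O(B/q)$ in expectation.

The restriction of the resulting solution to $W$ follows $\lambda^*$. It does not depend on the second batch, so its estimated cost is unbiased. Comparing the algorithm's minimizer with it and using (9) gives
$$(1-\varepsilon)\,\mathrm E[\text{output cost}]\le d^*(G)+O(\varepsilon B).$$
Average over $P$ and rescale $\varepsilon$. □

### 5.2 Lower Bound

*Proof of the lower bound in Theorem 1.3.* Put $m=\lfloor(n-1)/3\rfloor$, $\eta=17\varepsilon$ and $L=\{0,\dots,r\}$. Take a clique $A$ of size $3m$ and a vertex $w$ adjacent to $2m$ of its vertices. Pad with isolated vertices. The edges at $w$ accept exactly the labels $1,\dots,r$. Every edge in $A$ accepts label 0, so $d^*(G)\le2m$.

Let $p=m/\binom{3m}2\le1/(3m)$. We choose one of two hypotheses uniformly.

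- **Null:** each edge of $A$ rejects each nonzero label independently with probability $(1+\eta)p$.
- **Planted:** the same holds, except that one uniformly random nonzero label has rejection probability $(1-\eta)p$.

Measure gain relative to the partition $\{A,\{w\}\}$ with label 0. Splitting $A$ loses at least $3m-1$ and gains at most $2m$, so it never helps. The single cluster $A\cup\{w\}$ has relative gain $-m$ with label 0. With label $\ell\ge1$, it has relative gain $m-Z_\ell$, where $Z_\ell$ counts the rejections of $\ell$.

As $m\to\infty$, all $Z_\ell$ lie within $\eta m/2$ of their means with probability $1-o(1)$. In that event, outputting $A\cup\{w\}$ under the null hypothesis exceeds the optimum by at least $\eta m/2$. So does any other output under the planted hypothesis. The algorithm must therefore distinguish the hypotheses.

Given the hypothesis and planted label, distinct edges of $A$ have independent, identically distributed label sets. Adaptivity is thus irrelevant. For one label on one edge, the chi-squared divergence of planted from null is
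$$\chi=\frac{(2\eta p)^2}{(1+\eta)p\,(1-(1+\eta)p)}\le8\eta^2p.$$

For $T$ probes, the likelihood ratios of the $r$ possible planted labels are independent under the null hypothesis. Each has mean one and variance $(1+\chi)^T-1$. For $T=\lfloor m\ln|L|/(48\eta^2)\rfloor$, the divergence of their mixture is
$$\frac{(1+\chi)^T-1}{r}\le\frac{|L|^{1/16}-1}{|L|-1}\le\frac1{16}.$$
The total variation distance is then at most $1/8$.

An algorithm making at most $T/8$ probes in expectation exceeds $T$ with probability at most $1/8$. It consequently errs with probability at least $7/16-1/8=5/16$. For large $m$, its expected excess cost is at least
$$\eta m/8>2\varepsilon m\ge\varepsilon d^*(G).$$
It therefore does not achieve ratio $1+\varepsilon$. □

## 6 FURTHER WORK

Our reduction uses an optimal number of queries, but its post-processing solves a semidefinite program. It would be useful to construct an implicit surrogate in near-linear time and space. In the multi-label model, we have matched the probe bound only with unrestricted computation. A polynomial-time reduction with the same number of probes remains open.

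## REFERENCES

[1] F. Abbasi, H.-C. An, J. Byrka, C. Lee, Y. Shin. Chromatic Correlation Clustering via Cluster LP. arXiv:2510.13446.

[2] Y. Anava, N. Avigdor-Elgrabli, I. Gamzu. Improved Theoretical and Practical Guarantees for Chromatic Correlation Clustering. WWW 2015.

[3] S. Assadi, S. Khanna, A. Putterman. Correlation Clustering and (De)Sparsification: Graph Sketches Can Match Classical Algorithms. STOC 2025.

[4] S. Assadi, C. Wang. Sublinear Time and Space Algorithms for Correlation Clustering via Sparse-Dense Decompositions. ITCS 2022.

[5] S. Azizeddin, E. Kipouridis. Correlation Clustering Beyond the Integrality Gap of the Cluster LP. arXiv:2612.40007.

[6] N. Bansal, A. Blum, S. Chawla. Correlation Clustering. *Machine Learning* 56, 2004.

[7] S. Behnezhad, M. Charikar, W. Ma, L.-Y. Tan. Single-Pass Streaming Algorithms for Correlation Clustering. SODA 2023.

[8] F. Bonchi, A. Gionis, F. Gullo, C. Tsourakakis, A. Ukkonen. Chromatic Correlation Clustering. *ACM TKDD* 9(4), 2015.

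[9] N. Cao et al. Solving the Correlation Cluster LP in Sublinear Time. STOC 2025.

[10] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl. Understanding the Cluster LP for Correlation Clustering. STOC 2024.

[11] S. Chakrabarty, K. Makarychev. Single-Pass Pivot Algorithm for Correlation Clustering. Keep It Simple! NeurIPS 2023.

[12] V. Cohen-Addad, E. Lee, S. Li, A. Newman. Handling Correlated Rounding Error via Preclustering: A 1.73-Approximation for Correlation Clustering. FOCS 2023.

[13] D. García-Soriano, A. Schohn. Approximate Dual Separation for the Cluster LP: A 1.387-Approximation for Correlation Clustering. arXiv:2607.27829.

[14] S. Garg, S. He, P. Papakonstantinou. Query Lower Bounds for Correlation Clustering under Memory Constraints. arXiv:2605.23104.

[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

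[16] O. Guédon, R. Vershynin. Community Detection in Sparse Networks via Grothendieck's Inequality. *Probability Theory and Related Fields* 165, 2016.

[17] N. Klodt, L. Seifert, A. Zahn, K. Casel, D. Issac, T. Friedrich. A Color-blind 3-Approximation for Chromatic Correlation Clustering and Improved Heuristics. KDD 2021.

[18] D. Lee, C. Fan, E. Lee. 1.64-Approximation for Chromatic Correlation Clustering via Chromatic Cluster LP. arXiv:2507.15417.

[19] A. Maurer. A Vector-Contraction Inequality for Rademacher Complexities. ALT 2016.

[20] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[21] Q. Xiu, K. Han, J. Tang, S. Cui, H. Huang. Chromatic Correlation Clustering, Revisited. NeurIPS 2022.
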